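# THE PARTIAL ORDER POLYTOPE: QUARTIC RANK AND SUPEREXPONENTIALLY MANY FACETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the partial order polytope, a special transitive packing polytope, with the most complicated 0/1-polytopes of the same dimension. For partial orders on $n$ elements, we show that the relaxation by transitivity constraints has Gomory–Chvátal rank $\Theta(n^4)$, that the polytope has $n^{\Theta(n^2)}$ facets, and that the largest coefficient needed to describe it is $n^{\Theta(n^2)}$. The upper bounds are known for all 0/1-polytopes of this dimension; we prove the lower bounds. For some constant $\kappa>0$, the rank keeps its order if one adds all valid inequalities with integer coefficients of absolute value at most $2^{\kappa n^2}$ and fewer than $n^{\kappa n^2}$ arbitrary ones. The same results hold for the relatively transitive subdigraph polytope of a complete digraph or a transitive tournament.

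**Key words.** polyhedral combinatorics, 0/1-polytope, Gomory–Chvátal rank, transitive packing, partial order polytope

**AMS subject classifications.** 90C57, 90C10, 52B12

## 1. Introduction.

Transitivity is a basic constraint in ordering and clustering problems. Given a digraph $D=(V,A)$ with arc weights $c$, the problem of selecting a partial order of maximum weight can be written as

$$
\begin{aligned}
\text{maximize}\quad & cx\\
\text{subject to}\quad & x_{uv}+x_{vw}-x_{uw}\leqslant 1\quad\text{for }(u,v),(v,w)\in A,\\
& x\in\{0,1\}^A,
\end{aligned}\tag{1.1}
$$

where $x_{uw}$ is read as $0$ if $(u,w)\notin A$. The convex hull of the solutions is the *partial order polytope* of $D$. It has been studied by Müller [14], Fiorini [9], and Doignon and Rexhep [7].

Müller and Schulz [15] treated (1.1) as an instance of *transitive packing* in graphs. For this model they derived several classes of valid inequalities by integer rounding, all with proofs of at most logarithmic depth. Their only unbounded lower bound on the depth comes from large generalized cliques, and they observed that these do not occur in (1.1). The partial order polytope of the complete digraph thus appears to be a tame member of the family, and it is highly symmetric as well. We ask how much simpler it really is than an arbitrary 0/1-polytope.

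Three measures of complexity have a known worst-case order in dimension $d$.

- The largest number of facets is $d^{\Theta(d)}$. The upper bound is due to Fleiner, Kaibel, and Rote [10]. Bárány and Pór [3] obtained the lower bound from random polytopes, and Castillo and Ferroni [4] recently gave a stronger, deterministic construction.
- The largest coefficient of a facet is $d^{\Theta(d)}$, by Hadamard's inequality and the matrices of Alon and Vu [1].
- The largest Gomory–Chvátal rank of a polytope in $[0,1]^d$ is $\Theta(d^2)$. Eisenbrand and Schulz [8] proved the bound $O(d^2\log d)$, and Del Pia [6] removed the logarithm. Rothvoß and Sanità [16] obtained the lower bound by adding a fractional vertex to a semirandom knapsack polytope.

These extremal examples are random or were designed for the purpose. In contrast, the rank bounds of Chvátal, Cook, and Hartmann [5] for classical relaxations do not exceed the dimension, and we know of no published superlinear bound for such a relaxation.

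We show that the partial order polytope of the complete digraph, with the linear relaxation of (1.1), attains all three orders. Moreover, one family of facets is responsible for all three. Lowering the order of the rank requires $d^{\Omega(d)}$ inequalities, which, up to the constant in the exponent, is as many as a complete description.

Section 2 contains the precise statements, which also cover the relatively transitive subdigraph polytope. Embeddings of other polytopes as faces of partial order polytopes, with a polynomial increase in dimension, are known; see [9, 13]. Our bounds allow only a constant factor, so $\Omega(n^2)$ variables have to be accommodated on $n$ nodes. In section 3, we achieve this for convex hulls of certain periodic families of cubes. In section 4, we use these faces to construct many facets with large coefficients. Section 5 bounds the depth of these facets. There we follow the strategy of Rothvoß and Sanità [16], who track a point along a ray and show that a random normal vector has no good small integer approximation.

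## 2. The partial order polytope.

Digraphs have no loops or parallel arcs. We write $P_{\rm PO}(D)$ for the partial order polytope of $D=(V,A)$. Its *initial relaxation* is obtained from (1.1) by replacing $\{0,1\}^A$ with $[0,1]^A$.

An arc set $S\subseteq A$ is *relatively transitive* if it contains each arc $(u,v)\in A$ for which it contains a dipath from $u$ to $v$. The convex hull $P_{\rm RT}(D)$ of the incidence vectors of these sets is the *relatively transitive subdigraph polytope* [15, section 7.2]. It goes back to Korte and Lovász [12] and Shallcross and Bland [17]. Its initial relaxation consists of the points of $[0,1]^A$ with $x(p)-x_{uv}\leqslant |p|-1$ for all $(u,v)\in A$ and all dipaths $p$ from $u$ to $v$. Both polytopes contain the origin and the unit vectors, so they are full dimensional.

A *relaxation* of a 0/1-polytope $Q\subseteq\mathbb R^A$ is a rational polytope $P\subseteq[0,1]^A$ with integer hull $Q$. Let $P'$ be the set of points of $P$ that satisfy $ax\leqslant\beta$ whenever $a\in\mathbb Z^A$, $\beta\in\mathbb Z$, and $\max\{ay:y\in P\}<\beta+1$. Put $P^{(0)}:=P$ and $P^{(i+1)}:=(P^{(i)})'$. The *depth* of a facet of $Q$ relative to $P$ is the least $i$ such that its inequality is valid for $P^{(i)}$. The *rank* of $P$ is the least $i$ with $P^{(i)}=Q$.

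DEFINITION 2.1. *The digraph $D_n$ has three node classes $V_0,V_1,V_2$ of size $n$ each, and all arcs from $V_i$ to $V_j$ for $i<j$.*

Our main result applies to every digraph that contains $D_n$.

THEOREM 2.2. *There is a constant $\kappa>0$ such that the following holds for all sufficiently large $n$. Let $D$ contain $D_n$ as a subdigraph, and let $Q$ be $P_{\rm PO}(D)$ or $P_{\rm RT}(D)$. Then $Q$ has a family $\mathcal F$ of at least $n^{\kappa n^2}$ facets with these properties.*

(i) *Every integral normal vector of a facet in $\mathcal F$ has an entry of absolute value at least $n^{\kappa n^2}$.*

(ii) *Let $P$ be a relaxation of $Q$ defined by any number of inequalities with integer coefficients of absolute value at most $2^{\kappa n^2}$, together with $\nu$ arbitrary inequalities. Then all but at most $\nu$ facets in $\mathcal F$ have depth at least $\kappa n^4$ relative to $P$.*

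We first derive the results announced in the introduction.

COROLLARY 2.3. *Let $D$ be the complete digraph or the transitive tournament on $n$ nodes, and let $Q$ be $P_{\rm PO}(D)$ or $P_{\rm RT}(D)$. The number of facets of $Q$ and the largest absolute value of an entry of a primitive integral facet normal are both $n^{\Theta(n^2)}$. The initial relaxation has rank $\Theta(n^4)$. For $P_{\rm PO}(D)$, the rank remains $\Theta(n^4)$ after all generalized cycle, clique, antihole, and antiweb inequalities and all odd partition inequalities of* [15] *have been added.*

*Proof.* The digraph $D$ contains $D_{\lfloor n/3\rfloor}$ and has $d=\Theta(n^2)$ arcs. For transitive packing in a graph with $d$ nodes, the listed inequalities have integer coefficients of absolute value at most $d^3$. Hence Theorem 2.2 gives all lower bounds.

A $d$-dimensional 0/1-polytope has $O((d-2)!)$ facets [10]. By Cramer's rule and Hadamard's inequality, their primitive normals have entries of absolute value at most $d^{d/2}$. Finally, every polytope in $[0,1]^d$ has rank $O(d^2)$ [6]. □

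It is convenient to give the transitivity constraints a symmetric form. For a graph $\Gamma$, let $P_\triangle(\Gamma)$ be the convex hull of the incidence vectors $y$ of its triangle-free edge sets.

LEMMA 2.4. *Let $D$ and $Q$ be as in Theorem 2.2, and let $\Gamma$ be a tripartite graph with at most $n$ nodes in each class. A face of $Q$ is obtained from $P_\triangle(\Gamma)$ by complementing some coordinates and appending constant coordinates.*

*Proof.* Set all variables outside $D_n$ to zero. Dipaths in $D_n$ have at most two arcs. For either choice of $Q$, the vertices of the resulting face are therefore the 0/1 vectors with
$$x_{uv}+x_{vw}-x_{uw}\leqslant1\qquad\text{for }(u,v,w)\in V_0\times V_1\times V_2 .$$
Put $y:=1-x$ on the arcs from $V_0$ to $V_2$, and $y:=x$ on the other arcs of $D_n$. The constraints become $y_{uv}+y_{vw}+y_{uw}\leqslant2$. Now set $y_e=0$ for all pairs $e$ that are not edges of $\Gamma$. □

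## 3. A family of faces.

We write $\chi^B$ for the incidence vector of a set $B$, and $\alpha(B):=\sum_{i\in B}\alpha(i)$ for a vector $\alpha$. The $\mu$th unit vector is denoted by $\mathbf e_\mu$.

DEFINITION 3.1. *A* subpartition *$\Pi$ of $\mathbb Z_N$ is a family of pairwise disjoint nonempty subsets, called* blocks. *For a divisor $K$ of $N$, it is* $K$-periodic *if it is invariant under translation by $K$ and each block is contained in a set of $K$ consecutive residues. The* cube *of $\Pi$ is*
$$C(\Pi):=\Big\{\sum_{B\in\Pi}\theta_B\chi^B:\ 0\leqslant\theta_B\leqslant1\Big\}.$$
*For subpartitions $\Pi_1,\dots,\Pi_r$, we put*
$$C(\Pi_1,\dots,\Pi_r):=\operatorname{conv}\bigcup_{\mu=1}^r\big(C(\Pi_\mu)\times\{\mathbf e_\mu\}\big)\subseteq\mathbb R^N\times\mathbb R^r .$$

This is the Cayley polytope of the cubes; see, e.g., [11]. We denote its points by $(w,s)$. Its sections with fixed $s$ are zonotopes generated by the blocks, which is why linear equations $c(B)=0$ will govern our facets.

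THEOREM 3.2. *Let $L$ be a multiple of $K$, let $N=4L^2$, and let $\Pi_1,\dots,\Pi_r$ be $K$-periodic subpartitions of $\mathbb Z_N$. There are a tripartite graph $\Gamma$ with at most $8L+O(r^2+rK^2)$ nodes in each class and an injective affine map $\psi$ with integer coefficients that maps $C(\Pi_1,\dots,\Pi_r)$ onto a face of $P_\triangle(\Gamma)$. Each variable $w_i$ occurs in at most five coordinates of $\psi(w,s)$, each time with coefficient $\pm1$.*

In the proof, we *freeze* an edge $e$ by imposing $y(e)=1$, and we make a triangle *tight* by requiring its three variables to sum to $2$. Any set of such conditions defines a face of $P_\triangle(\Gamma)$. We need one auxiliary construction.

LEMMA 3.3. *Let $e$ and $f$ be disjoint edges between the classes $V_0$ and $V_1$ of a tripartite graph. Either of the constraints $y(e)\leqslant y(f)$ and $y(e)+y(f)\leqslant1$ can be imposed by adding at most seven nodes and some edges incident to them, freezing edges, and making triangles tight. No other constraint on the old variables arises, and $y(f)$ determines the new variables.*

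*Proof.* Let $\ell\in\{7,10\}$. Write $e=z_0z_1$ and $f=z_{\ell-1}z_\ell$, and add nodes $z_2,\dots,z_{\ell-2}$, so that $z_i\in V_{i\bmod3}$ for all $i$. Add the missing edges $z_iz_{i+1}$ and frozen edges $z_iz_{i+2}$. No new node has neighbors in both $e$ and $f$, so the new triangles are exactly the triples $z_iz_{i+1}z_{i+2}$.

Make all of them tight except the first. Then $y(z_1z_2)$ equals $1-y(f)$ if $\ell=7$, and $y(f)$ if $\ell=10$. The first triangle requires $y(e)+y(z_1z_2)\leqslant1$. □

*Proof of Theorem 3.2.* We store $w$ in an array with $4L$ rows and $4L$ columns. All rows share one set of edges, the switches, which enforce the selected subpartition.

*Rows and columns.* For $p\in\mathbb Z_{4L}$, take nodes $u_p\in V_0$ and $u'_p\in V_2$, and take one more node $u'_\infty\in V_2$. For $i\in\mathbb Z_N$, the subscripts of $u_i$ and $u'_i$ are read modulo $4L$. For $k\in\mathbb Z_{4L}$, take a node $v_k\in V_1$ and let
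$$I_k:=\{kL,\dots,kL+2L-1\}\subseteq\mathbb Z_N .$$
Every residue lies in exactly two of these intervals, which are consecutive. Every block lies within at least one of them. Add the edges $u_iv_k$ and $v_ku'_i$ for $i\in I_k$, and a frozen edge $v_ku'_\infty$.

Next, for every $k$, add a node $o_k\in V_2$ with frozen edges to $v_k$ and $v_{k+1}$, and with edges to $u_i$ for $i\in I_k\cap I_{k+1}$. Make all triangles through $o_k$ tight. For $i\in I_k\cap I_{k+1}$, this says that
$$y(u_iv_k)=1-y(u_io_k)=y(u_iv_{k+1}).$$
We call this common value $w_i$.

*Switches.* Add the edges $u_iu'_{i+j}$ for $|j|<K$ and the edges $u_iu'_\infty$. To each such *switch* $e$, assign a set $J(e)\subseteq\{1,\dots,r\}$ as follows:

- $\mu\in J(u_iu'_{i+j})$ if $j=0$, or if $i$ and $i+j$ lie in a common block of $\Pi_\mu$;
- $\mu\in J(u_iu'_\infty)$ if $i$ lies in no block of $\Pi_\mu$.

These sets are well defined by periodicity. Since $2L+K\leqslant4L$, the new triangles are precisely the triples $u_iv_ku'_{i+j}$ with $i,i+j\in I_k$ and $|j|<K$, and the triples $u_iv_ku'_\infty$ with $i\in I_k$. Make those with $j=0$ tight.

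*Synchronization.* The *type* of a switch $u_pu'_q$ is $(p\bmod 2K,\ q\bmod 2K)$, where $\infty\bmod 2K:=\infty$. There are $O(K^2)$ types. The type determines the offset $j$ and the residue of $p$ modulo $K$, so all switches of type $\tau$ have the same set $J(\tau)$.

For each type $\tau$, add nodes $u_\tau\in V_0$ and $v_\tau\in V_1$ and the edge $g_\tau:=u_\tau v_\tau$. For every switch $u_pu'_q$ of this type, add the edge $v_\tau u'_q$ and frozen edges $u_pv_\tau$ and $u_\tau u'_q$. The new triangles are the corresponding triples $u_pv_\tau u'_q$ and $u_\tau v_\tau u'_q$. Making them tight gives
$$y(u_pu'_q)=1-y(v_\tau u'_q)=y(g_\tau).$$

*Selection.* Add $r$ disjoint edges on new nodes of $V_0$ and $V_1$, and call their variables $s_1,\dots,s_r$. By Lemma 3.3, we can impose
$$
\begin{aligned}
s_\mu+s_{\mu'}&\leqslant1&&\text{for }\mu\ne\mu',\\
s_\mu&\leqslant y(g_\tau)&&\text{for }\mu\in J(\tau),\\
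s_\mu+y(g_\tau)&\leqslant1&&\text{for }\mu\notin J(\tau)
\end{aligned}
$$
with $O(r^2+rK^2)$ further nodes. This completes $\Gamma$. The clique inequality $\sum_\mu s_\mu\leqslant1$ is valid for the face defined so far, and we pass to the face on which it holds with equality.

At a vertex of this face, $s=\mathbf e_\mu$ for some $\mu$. A switch $e$ then has value $1$ exactly if $\mu\in J(e)$, and $\mu$ determines all variables of the last two steps. The tight triangles with $j=0$ give $y(v_ku'_i)=1-w_i$. The remaining triangles require $w_i\leqslant w_{i'}$ for every ordered pair $i,i'$ in a common block of $\Pi_\mu$, and $w_i=0$ if $i$ lies in no block. Thus they say exactly that $w$ is a vertex of $C(\Pi_\mu)$. Conversely, every such pair $(w,\mathbf e_\mu)$ extends uniquely to a vertex of the face.

On these vertices, every edge variable equals $w_i$, $1-w_i$, or a sum of some of the $s_\mu$. These expressions define $\psi$. The map is injective because all $w_i$ and $s_\mu$ occur among its coordinates. Finally, $w_i$ occurs on two edges in each of two rows and on one edge $u_io_k$. □

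## 4. Facet defining inequalities.

From now on, $D$ and $Q$ are as in Theorem 2.2, and $n$ is sufficiently large. We set
$$h:=\lfloor n^{1/5}\rfloor,\qquad K:=12h,\qquad L:=K\Big\lfloor\frac n{10K}\Big\rfloor,\qquad N:=4L^2,\qquad m:=N/6 .$$
Then $m=\Theta(n^2)$, and $m$ is a multiple of $4h$. For $j\in\mathbb Z_m$, we name the residues $6j,\dots,6j+5$ of $\mathbb Z_N$ by $T_j,X_j,Y_j,Z_j,F_j,G_j$.

### 4.1. A system of equations.

We use the following weak form of a theorem of Alon and Vu.

LEMMA 4.1 (see [1]). *For all sufficiently large $h$, there is an invertible $h\times h$ matrix $M$ with entries $0$ and $1$ such that $|(M^{-1})_{pq}|\geqslant h^{h/5}$ for some $p,q$.*

Fix such $M,p,q$, with rows and columns indexed by $0,\dots,h-1$. Also fix bits $b_0,\dots,b_{m-2}$. They are arbitrary in this section and will be chosen in Lemma 5.1. Let $\mathcal B_0$ consist of the following sets:

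(a) $\{T_j,T_{j+1}\}$ for $0\leqslant j\leqslant m-2$;

(b) $\{X_0\}$, and $\{X_j,Y_j\}$ and $\{X_j,Z_j\}$ for all $j$;

(c) $E_j$ for $0\leqslant j\leqslant m-2$, where $E_j:=\{X_j,Y_{j+1},Z_{j+1}\}$ if $b_j=0$, and $E_j:=\{T_j,X_j,Y_{j+1},Z_{j+1}\}$ if $b_j=1$.

For $\omega\in\{1,\dots,h\}^{\mathbb Z_m}$, let $\mathcal B(\omega)$ consist of $\mathcal B_0$ and the following sets:

(d) $\{F_j\}\cup\{T_{j+2i}:0\leqslant i<\omega_j\}$ for all $j$;

(e) $\{T_j,G_j\}$ for $0\leqslant j<h$;

(f) $\{G_{kh+j}:M_{ij}=1\}$ for $1\leqslant k<m/h$ and $0\leqslant i<h$, with $G_{(k-1)h+p}$ added when $i=q$.

The sets (a)–(c) will account for the depth of the facets, (d) for their number, and (e)–(f) for their coefficients.

LEMMA 4.2. *The solutions of the system $c(B)=0$, $B\in\mathcal B(\omega)$, are the multiples of a single vector $c^\omega\in\mathbb R^N$ with $c^\omega(T_0)=1$. Moreover, $\|c^\omega\|_\infty\geqslant h^{(m-h)/5}$.*

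*Proof.* The equations (a) say that $c(T_j)=(-1)^jc(T_0)$. The equations (b) and (c) say that
$$c(X_0)=0,\qquad c(Y_j)=c(Z_j)=-c(X_j),\qquad 2c(X_{j+1})=c(X_j)+b_jc(T_j).$$
Each equation (d) determines one value $c(F_j)$. Put $g^k:=(c(G_{kh+j}))_{0\leqslant j<h}$. Then (e) determines $g^0$, and (f) reads $Mg^k=-g^{k-1}_p\mathbf e_q$. Thus every value of $c(T_0)$ extends to exactly one solution.

If $c(T_0)=1$, then $|g^0_p|=1$ and $|g^k_p|=|(M^{-1})_{pq}|^k$. Take $k=m/h-1$. □

We now distribute these sets over $K$-periodic subpartitions that do not depend on $\omega$. With $j$ ranging over $\mathbb Z_m$, let

- $\Pi_1$ consist of all $\{X_j,Y_j\}$ and all $\{T_j,T_{j+1}\}$ with $j$ even;
- $\Pi_2$ consist of all $\{X_j,Z_j\}$ and all $\{T_j,T_{j+1}\}$ with $j$ odd;
- $\Pi_3$ consist of all $\{X_j,Y_{j+1},Z_{j+1}\}$;
- $\Pi_4$ consist of all $\{T_j,X_j,Y_{j+1},Z_{j+1}\}$;
- $\Pi_5$ consist of all singletons.

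Together they contain $\mathcal B_0$. A set of type (d), (e), or (f) lies within $K$ consecutive residues, so its translates by multiples of $K$ form a $K$-periodic subpartition. Over all $\omega$, at most $2h^2+3h$ subpartitions arise in this way. We call them $\Pi_6,\dots,\Pi_r$.

Since $r\leqslant K^2$ and $8L+O(K^4)\leqslant n$, Theorem 3.2 and Lemma 2.4 apply. We obtain an injective affine map with integer coefficients, again denoted by $\psi$, that maps $C:=C(\Pi_1,\dots,\Pi_r)$ onto a face $\Phi$ of $Q$.

For $a\in\mathbb R^A$, let $\alpha\in\mathbb R^N$ be the vector of coefficients of $w$ in the affine function $a\psi(w,s)$. We call $\alpha$ the *trace* of $a$. It is integral if $a$ is, and
$$\|\alpha\|_\infty\leqslant5\|a\|_\infty. \tag{4.1}$$
Let $z\in\mathbb Z^A$ be the image of $(\mathbf e_{T_0},0)$ under the linear part of $\psi$. Then $az=\alpha(T_0)$.

### 4.2. The facets.

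Put $\lambda_\mu:=1/10$ for $\mu\leqslant5$ and $\lambda_\mu:=1/(2(r-5))$ otherwise. These numbers sum to $1$, and each is at least $1/(2r)$. Given $\omega$, let $\theta_B$ be $1$, $\frac12$, or $0$ according to whether $c^\omega(B)$ is positive, zero, or negative. Define
$$w^\mu:=\sum_{B\in\Pi_\mu}\theta_B\chi^B,\qquad x^\omega:=\psi\Big(\sum_\mu\lambda_\mu w^\mu,\ \lambda\Big)\in Q,$$
and let
$$\sigma_\omega(a):=\max\{ax:x\in Q\}-ax^\omega .$$

LEMMA 4.3. *For every $\varepsilon>0$, we have $x^\omega+\varepsilon z\notin Q$. Moreover, every $a\in\mathbb R^A$ with trace $\alpha$ satisfies*
$$\sigma_\omega(a)\geqslant\frac1{20}\sum_{B\in\mathcal B_0}|\alpha(B)|\qquad\text{and}\qquad\sigma_\omega(a)\geqslant\frac1{4r}\sum_{B\in\mathcal B(\omega)}|\alpha(B)|. \tag{4.2}$$

*Proof.* The point $w^\mu$ maximizes $c^\omega$ over $C(\Pi_\mu)$. Hence $c^\omega w\leqslant\sum_\mu(c^\omega w^\mu)s_\mu$ is valid for $C$. This inequality is tight at the preimage of $x^\omega$, and it is violated after adding $\varepsilon(\mathbf e_{T_0},0)$. Since $\psi$ is injective, $x^\omega+\varepsilon z\notin\Phi$. Because $\{T_0\}\in\Pi_5$, this point lies in the affine hull of the face $\Phi$. It is therefore not in $Q$.

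For (4.2), replace each $w^\mu$ by a maximizer of $\alpha$ over $C(\Pi_\mu)$. This gives another point of $Q$, so
$$\sigma_\omega(a)\geqslant\sum_\mu\lambda_\mu\sum_{B\in\Pi_\mu}\big(\max\{\alpha(B),0\}-\theta_B\,\alpha(B)\big).$$
All terms are nonnegative. For $B\in\mathcal B(\omega)$ we have $\theta_B=\frac12$, and the expression in parentheses equals $|\alpha(B)|/2$. □

As $Q$ is full dimensional, Lemma 4.3 yields a facet whose inequality $ax\leqslant\beta$ satisfies $ax^\omega=\beta$ and $az>0$. Choose one such facet and call it $\Phi_\omega$. Its inequality is violated by $x^\omega+\varepsilon z$ for every $\varepsilon>0$. Put
$$\varepsilon_0:=2^{-m/16}.$$

LEMMA 4.4. *An inequality that is valid for $Q$ is violated by $x^\omega+\varepsilon_0z$ for at most one $\omega$.*

*Proof.* Suppose that $ax\leqslant\beta$ is valid and is violated for $\omega$. Then $t:=az$ satisfies $\varepsilon_0t>\sigma_\omega(a)\geqslant0$. By (4.2),
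$$\sum_{B\in\mathcal B(\omega)}|\alpha(B)|<4r\varepsilon_0t\leqslant t/4 .$$
The sets (a) now give $(-1)^j\alpha(T_j)>3t/4$ for all $j$.

Suppose that the inequality is also violated for $\omega'$, where $\omega'_j\ne\omega_j$. The two corresponding sets (d) are nested and differ by a nonempty set of elements $T_i$ whose indices have the same parity. Their $\alpha$-values therefore differ by more than $3t/4$. But both have absolute value less than $t/4$, a contradiction. □

THEOREM 4.5. *The $h^m$ facets $\Phi_\omega$ are distinct. Every integral normal vector of $\Phi_\omega$ has an entry of absolute value at least $\frac15h^{(m-h)/5}$.*

*Proof.* Distinctness follows from Lemma 4.4. Let $a$ be an integral outer normal of $\Phi_\omega$. Then $\sigma_\omega(a)=0$, so (4.2) and Lemma 4.2 give $\alpha=(az)c^\omega$. Since $az$ is a positive integer, the bound follows from Lemma 4.2 and (4.1). □

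## 5. Gomory–Chvátal depth.

We now choose the bits $b_j$. Our aim is that an integral vector $\alpha$ whose entry $\alpha(T_0)$ is of moderate size must violate the equations of $\mathcal B_0$ by a large total amount.

LEMMA 5.1. *The bits $b_0,\dots,b_{m-2}$ can be chosen such that every $\alpha\in\mathbb Z^N$ with $1\leqslant\alpha(T_0)\leqslant2^{m/8}$ satisfies*
$$\sum_{B\in\mathcal B_0}|\alpha(B)|\geqslant\min\Big\{\frac{\alpha(T_0)}2,\ \frac m{128}\Big\}.$$

*Proof.* Suppose that $\alpha$ violates the assertion for some choice of the bits. Put $t_j:=\alpha(T_j)$ and $t:=t_0$. Put $\xi_0:=0$ and $\xi_j:=\alpha(X_j)$ for $1\leqslant j<m$. For $0\leqslant j\leqslant m-2$, define the integers
$$f_j:=t_j+t_{j+1},\qquad e_j:=2\xi_{j+1}-\xi_j-b_jt_j .$$
We have
$$e_j=\alpha(\{X_{j+1},Y_{j+1}\})+\alpha(\{X_{j+1},Z_{j+1}\})-\alpha(E_j),$$
with the additional term $\alpha(X_0)$ when $j=0$. Each set of $\mathcal B_0$ is used at most once in the expressions for the $e_j$ and $f_j$. Hence
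$$\|e\|_1+\|f\|_1<\min\{t/2,\ m/128\}. \tag{5.1}$$
Furthermore, telescoping gives
$$\sum_{j=0}^{m-2}2^j(b_jt_j+e_j)=2^{m-1}\xi_{m-1}\equiv0\pmod{2^{m-1}}. \tag{5.2}$$
The numbers $t_j$ are determined by $t$ and $f$. It thus suffices to find bits for which no integral triple $(t,e,f)$ with $1\leqslant t\leqslant2^{m/8}$ satisfies both (5.1) and the congruence in (5.2).

Choose the bits independently and uniformly at random, and fix a triple that satisfies (5.1). Then $t/2<|t_j|<3t/2$ for all $j$. Consider the $m/4$ numbers $2^jt_j$ with $j=0,2,\dots,m/2-2$. Since
$$\sum_{i'<i}4^{i'}\cdot\frac{3t}2<4^i\cdot\frac t2,$$
the absolute value of each exceeds the sum of the absolute values of its predecessors. All their absolute values sum to less than $2^{m/2}t/2<2^{m-1}$. Their subset sums are therefore distinct modulo $2^{m-1}$. After conditioning on the other bits, we see that the congruence holds with probability at most $2^{-m/4}$.

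The number of pairs $(e,f)$ with $\|e\|_1+\|f\|_1\leqslant m/128$ is at most
$$128^{m/128}\sum_{v\in\mathbb Z^{2m}}128^{-\|v\|_1}=2^{7m/128}\Big(\frac{129}{127}\Big)^{2m}<2^{m/9}.$$
Hence the probability that some triple satisfies both conditions is at most $2^{m/8+m/9-m/4}<1$. □

Fix these bits, and put $\gamma:=m/2560$. Lemma 5.1 and (4.2) imply, for every $\omega$, that
$$\sigma_\omega(a)\geqslant\min\{az/40,\ \gamma\}\qquad\text{for all }a\in\mathbb Z^A\text{ with }1\leqslant az\leqslant2^{m/8}. \tag{5.3}$$
As a consequence, one step of rounding removes only a small part of the segment that leaves $Q$ at $x^\omega$ in direction $z$.

LEMMA 5.2. *Let $P$ be a relaxation of $Q$, and let $\gamma2^{-m/8}\leqslant\varepsilon\leqslant1/40$. If $x^\omega+\varepsilon z\in P$, then $x^\omega+(1-1/\gamma)\varepsilon z\in P'$.*

*Proof.* The point $x':=x^\omega+(1-1/\gamma)\varepsilon z$ belongs to $P$ by convexity. Suppose that it violates an inequality $ax\leqslant\beta$ with integral data and $\max\{ax:x\in P\}<\beta+1$. This inequality is valid for $Q$. Thus $t:=az$ satisfies $\varepsilon t>\sigma_\omega(a)\geqslant0$, and in particular $t\geqslant1$.

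We claim that $\varepsilon t\geqslant\gamma$. If $t>2^{m/8}$, this follows from the lower bound on $\varepsilon$. Otherwise (5.3) applies, and $\sigma_\omega(a)<\varepsilon t\leqslant t/40$ forces $\sigma_\omega(a)\geqslant\gamma$. This proves the claim. Consequently,
$$a(x^\omega+\varepsilon z)=ax'+\varepsilon t/\gamma>\beta+1,$$
which contradicts $x^\omega+\varepsilon z\in P$. □

*Proof of Theorem 2.2.* Let $\mathcal F$ consist of the facets $\Phi_\omega$. Recall that $m=\Theta(n^2)$ and $h=\lfloor n^{1/5}\rfloor$. For a sufficiently small constant $\kappa$, Theorem 4.5 gives the bound on $|\mathcal F|$ and assertion (i). We may also assume that $\kappa n^2\leqslant m/16$ and $\kappa n^4\leqslant\gamma m/64$.

Let $P$ be as in (ii). Consider a defining inequality $ax\leqslant\beta$ with $a$ integral and $\|a\|_\infty\leqslant2^{m/16}$. If $az\leqslant0$, it is satisfied by every point $x^\omega+\varepsilon_0z$. Otherwise, (4.1) gives $1\leqslant az\leqslant5\cdot2^{m/16}\leqslant2^{m/8}$. By (5.3),
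$$\varepsilon_0\,az\leqslant\min\{az/40,\ 5\}\leqslant\sigma_\omega(a),$$
so the inequality is again satisfied by all these points. By Lemma 4.4, each of the other $\nu$ inequalities is violated for at most one $\omega$. Hence $x^\omega+\varepsilon_0z\in P$ for all but at most $\nu$ vectors $\omega$.

Fix such an $\omega$, and put $\varepsilon_i:=(1-1/\gamma)^i\varepsilon_0$. For $0\leqslant i\leqslant\gamma m/64$,
$$\frac1{40}\geqslant\varepsilon_i\geqslant4^{-i/\gamma}\varepsilon_0\geqslant2^{-3m/32}\geqslant\gamma2^{-m/8}.$$
By Lemma 5.2 and induction, $x^\omega+\varepsilon_iz\in P^{(i)}$ for all these $i$. Each of these points violates the inequality of $\Phi_\omega$. The depth of $\Phi_\omega$ relative to $P$ is therefore at least $\gamma m/64\geqslant\kappa n^4$. □

## 6. Concluding remarks.

The proof uses only partial orders whose chains have at most three elements. It applies without change to the triangle-free subgraph polytope of the complete graph $K_n$, which is full dimensional and has the polytopes of its subgraphs as faces. That polytope also has $n^{\Theta(n^2)}$ facets and coefficients as large as $n^{\Theta(n^2)}$, and its relaxation by triangle inequalities has rank $\Theta(n^4)$.

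Randomness enters only in Lemma 5.1, where it locates facets of large depth. Theorem 4.5 holds for every choice of the bits. We have made no attempt to optimize $\kappa$.

The face $\Phi$ is the convex hull of polynomially many cubes, so it has an extended formulation of polynomial size [2]. Our argument therefore gives no superpolynomial bound on extension complexity. Moreover, $\Phi$ has $2^{\Omega(n^2)}$ vertices. It cannot occur as a face of the clique partitioning polytope or the interval order polytope on $O(n)$ nodes, since these have only $2^{O(n\log n)}$ vertices. These two transitive packing polytopes require a different construction.
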